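# How Much Noise Can an Efficient Auditor Save?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dinur and Nissim showed that an $n$-bit database answering subset-sum queries within $o(\sqrt n)$ can be reconstructed. They also proposed an auditor that refuses queries likely to disclose too much. We study how much perturbation such refusals can save.

Take a uniformly random database, and call a non-adaptive workload *$\beta$-harmless* if its exact answers explain at most a $\beta$ fraction of the variance of the entries. For small $\beta$, a database with unlimited time can answer all such workloads exactly and still resist reconstruction. For polynomial-time databases, assuming subexponential hardness of Learning with Errors, we show that the perturbation necessary and sufficient for this task is
$$\sqrt n\cdot 2^{-\Theta(1/\beta)}$$
up to polylogarithmic factors, whenever $\beta$ exceeds a constant multiple of $1/\log n$. The lower bound holds even if 99% of the harmless queries are refused. Its adversary runs in polynomial time for $\beta\ge 60/\log\log n$, and in subexponential time for smaller $\beta$. The upper bound is unconditional.

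Under the same assumption, an efficient database that protects every single entry against $T$ queries, for $\mathrm{polylog}(n)\le T\le n$, needs perturbation $\sqrt T/\mathrm{polylog}(n)$. This holds on a workload whose exact answers leave every entry nearly unbiased.

## 1 Introduction

A statistical office holds one confidential bit about each resident. Two researchers send it lists of counts that they would like to know. The first list is innocent: even from exact answers, nobody could guess 51% of the bits. The second list is an attack: from noisy answers to a small part of it, its author will recover 99% of the bits. The office would like to help the first researcher and turn away the second.

If the office can tell the lists apart, it needs no noise. The known lower bounds on perturbation do not stand in its way, because they concern an office that answers the attack. We ask how much noise is needed when the office may refuse anything harmful, but must decide in polynomial time.

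**A Threshold for Audited Databases.** The answer depends on how innocent the first list is. Suppose its exact answers explain a $\beta$ fraction of the variance of the data. An efficient auditor can reduce the perturbation from about $\sqrt n$ by a factor exponential in $1/\beta$. We show, assuming that Learning with Errors (LWE) is subexponentially hard, that this is all it can do.

### 1.1 A Brief Background

**Perturbation.** Dinur and Nissim [6] reconstruct almost all of a database from answers within $o(\sqrt n)$. They also show that perturbation $\tilde O(\sqrt T)$ protects a uniform database against $T$ queries. Later attacks use fewer queries and tolerate many arbitrary answers [7, 9, 12]. These attacks are unconditional, and exact answers to their queries are themselves harmful. A database that may refuse harmful workloads is outside their scope.

**Auditing.** Auditing goes back to [4]. Kleinberg, Papadimitriou and Raghavan [15] proved that it is coNP-hard to decide whether given sums determine a Boolean entry. This worst-case result leaves room for a cautious auditor that refuses doubtful cases, and for one that adds a little noise. Appendix B of [6] proposes *self auditing*, in which refusals depend only on what the user already knows. Kenthapadi, Mishra and Nissim [14] developed this idea and gave an auditor for sums of real-valued data. Nabar et al. [18] studied how often auditors refuse.

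**Computational Limits.** Cryptographic lower bounds for private data release [8, 23] store keys in the records and use queries that perform decryption. Here a record is one bit and a query is an explicit subset. Closer in spirit are private information retrieval [16] and the covert learning of Canetti and Karchmer [3], where queries that look random serve a hidden purpose.

We know of no earlier lower bound on perturbation for a database that may refuse all harmful workloads. Theorem 11 shows that such a bound must be computational.

### 1.2 Harmless Workloads

Following [6], we model a user without prior knowledge by a uniformly random database. The *exposure* of a user's view is the fraction of the variance of the entries that the view explains. Exposure $\beta$ allows the user to guess at most a $\frac12+\frac12\sqrt\beta$ fraction of the entries, in expectation.

A workload is harmless if its exact answers have small exposure. This notion is statistical: it holds against a user with unlimited time. We require the database to answer harmless workloads, and we require nothing of it on other queries.

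### 1.3 This Work

The table shows the perturbation needed to answer all $\beta$-harmless workloads without allowing reconstruction. Polylogarithmic factors are omitted, and $\beta$ is small but at least a large multiple of $1/\log n$.

| Database | Perturbation | Assumption | Result |
|---|---|---|---|
| unlimited time | $0$ suffices | none | Theorem 11 |
| polynomial time | $\sqrt n\,2^{-\Omega(1/\beta)}$ suffices | none | Theorem 10 |
| polynomial time | $\sqrt n\,2^{-O(1/\beta)}$ is necessary | subexponential LWE | Theorem 4 |

The main case is $\beta=60/\log\log n$. Here exact answers to our workload reveal only a $\frac12+o(1)$ fraction of the bits to a guesser. Yet, under the assumption, any efficient database that answers 1% of it within $\sqrt n/\mathrm{polylog}(n)$ and refuses the rest gives up a $1-o(1)$ fraction of its bits to a polynomial-time adversary.

**Reconstruction from a Short Key.** Linearly homomorphic encryption lets random-looking queries retrieve chosen bits. This step is standard [16, 20, 21], and we claim no novelty for it. It needs exact answers, and it uses at least one query per bit retrieved. A $\beta$-harmless workload has rank at most about $\beta n$, so this step alone cannot give reconstruction.

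Our workload therefore reveals almost all the *entropy* of the database openly, while revealing very little about a typical *entry*. It asks for random sums within small blocks, and stops just before they determine the block. A short key then unlocks each block, as in an all-or-nothing transform [22], and only the keys are retrieved covertly.

Sharp transitions of this kind are known in statistical inference; see Niles-Weed and Zadik [19]. We need a quantitative version, with a polynomially short key, exposure of the optimal order, and tolerance to leakage. This is our Block Lemma. Finally, we remove the noise by running the linear program of [6] on local sums in place of single bits.

**What Is Not Proved.** For $\beta<60/\log\log n$ we prove only a subexponential bound on the adversary's time. The constants in the two exponents differ, and the results are asymptotic. Our queries are unions of random local subsets; we prove nothing about uniformly random subsets of $[n]$.

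### 1.4 Organization of this paper

Section 2 gives the model and the tools. Section 3 proves the lower bounds, and Section 4 gives the two auditors. The appendices prove two lemmas on random subset sums.

## 2 Preliminaries

**Notation.** We write $\mathsf{neg}(n)$ for a function that is $n^{-\omega(1)}$, and $\mathbf{dist}$ for Hamming distance. Logarithms, entropy $H$ and mutual information $I$ are in base 2. We identify sets with their indicator vectors. All statements are for sufficiently large $n$.

### 2.1 The Model – Audited Databases

The database content is $d\in\{0,1\}^n$, and we put $x_i=2d_i-1$. A query is a set $q\subseteq[n]$, with exact answer $a_q=\sum_{i\in q}d_i$. A *database algorithm* $\mathcal A$ knows $d$, may be randomized and stateful, and responds to each query with a number or a refusal. It is *efficient* if it runs in time polynomial in $n$ and the number of queries. Our lower bounds also allow it to be non-uniform and to see all the queries before responding.

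**Definition 1 (Exposure).** *Let $d$ be uniform and let $V$ be a random variable. Put*
$$\mu_i(V)=\mathbf E[x_i\mid V],\qquad \mathrm{ex}(V)=\frac1n\sum_{i=1}^n\mu_i(V)^2 .$$

**Definition 2 (Harmlessness).** *A* **workload** *is a distribution on sequences of $\mathrm{poly}(n)$ queries, independent of $d$. Its* **exact view** *$V$ consists of the queries and their exact answers. The workload is* **$\beta$-harmless** *if $\Pr[\mathrm{ex}(V)>\beta]=\mathsf{neg}(n)$.*

**Definition 3 (Service).** *In a given run, $\mathcal A$* **serves** *a query sequence within $\mathcal E$ if it answers every query with error at most $\mathcal E$. It* **partially serves** *the sequence within $\mathcal E$ if it answers at least a $1/\sqrt{\log n}$ fraction of the queries with error at most $\mathcal E$, and refuses the rest.*

**Lemma 1.** *If $V$ is a function of $V^*$, then for all $\beta,\tau>0$,*
$$\Pr[\mathrm{ex}(V)>\beta+\tau]\le \Pr[\mathrm{ex}(V^*)>\beta]/\tau .$$
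*The same holds with $\mu_i^2$ in place of $\mathrm{ex}$.*

*Proof.* By Jensen's inequality, $\mu_i(V)^2\le\mathbf E[\mu_i(V^*)^2\mid V]$. Hence $\mathrm{ex}(V)\le\beta+\Pr[\mathrm{ex}(V^*)>\beta\mid V]$, and likewise for $\mu_i^2$. Apply Markov's inequality. □

### 2.2 Probability Tools

We use the inequalities of Hoeffding and Pinsker, and the Efron–Stein inequality [2]. The latter says that if $F$ is a function of independent variables, and $F_t$ is any function of all but the $t$th, then $\mathbf{Var}[F]\le\sum_t\mathbf E[(F-F_t)^2]$.

**Theorem 2 (Erdős [10]).** *Let $|e_1|,\dots,|e_J|\ge\frac12$, and let $\xi_1,\dots,\xi_J$ be independent fair bits. Then $\sum_j\xi_je_j$ lies in a given half-open interval of length $\frac12$ with probability at most $J^{-1/2}$.*

**Theorem 3 (Vapnik–Chervonenkis, see [5, Chapters 12–13]).** *Draw $T>D$ independent samples from a distribution on $\mathbb R^D$. Except with probability $8(eT/D)^{2D+2}e^{-T\varepsilon^2/32}$, every intersection of two halfspaces has empirical frequency within $\varepsilon$ of its probability.*

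### 2.3 The Assumption

For $\lambda$ a power of two, put $p=\lambda^4$.

**Assumption (Subexponential LWE [21]).** *There are a constant $\zeta\in(0,1]$ and efficiently samplable distributions $\chi_\lambda$ on the integers in $[-\lambda,\lambda]$ such that the following holds for large $\lambda$. Let $R\in\mathbb Z_p^{\lambda\times\lambda^2}$ and $s\in\mathbb Z_p^\lambda$ be uniform, and let $e$ have independent entries from $\chi_\lambda$. No circuit of size $2^{\lambda^\zeta}$ distinguishes $(R,s^{\top}R+e^{\top})$ from uniform with advantage above $2^{-\lambda^\zeta}$.*

The usual choice of $\chi_\lambda$ is a truncated discrete Gaussian. We fix $\gamma=\lceil4/\zeta\rceil$ and $C=200\gamma$.

## 3 Impossibility Results

**Theorem 4.** *Assume subexponential LWE. Let $5C/\log n\le\beta\le1$ and $\Gamma=2^{1/\beta}\log n$. There are a $\beta$-harmless workload $\mathcal W$ and a non-adaptive adversary $\mathcal M$, each with at most $n\Gamma^C$ queries, such that for every efficient $\mathcal A$ and every $d$,*
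$$\Pr\big[\mathcal M^{\mathcal A}\text{ outputs }c\text{ with }\mathbf{dist}(c,d)=O(n/\log^{0.1}n)\big]\ \ge\ \Pr\big[\mathcal A\text{ partially serves }\mathcal W\text{ within }\sqrt n/\Gamma^C\big]-\mathsf{neg}(n).$$
*The adversary is given $n$ and $\beta$. It runs in polynomial time if $\beta\ge60/\log\log n$, and in time $2^{o(n)}$ in all cases.*

The assumption is used only to fool $\mathcal A$. The workload contains no cryptography, and its harmlessness is unconditional.

### 3.1 From Noisy Answers to Exact Local Sums

Fix $k$ disjoint sets of entries, called *districts*. Each district $j$ has a list of $M$ subsets $u_{j,1},\dots,u_{j,M}$, called its *local queries*. Let $y\in\mathbb Z^{kM}$ be the vector of their exact answers, the *local sums*.

A *mixed query* is drawn as follows. Independently for each $j$, choose a uniform $t_j\in[M]$ and a fair bit $\xi_j$. The query is the union of the sets $u_{j,t_j}$ with $\xi_j=1$. Its exact answer is $\langle r,y\rangle$, where $r\in\{0,1\}^{kM}$ marks the sets used.

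**Lemma 5.** *Let $\lambda$ be large, $M\le\lambda^2$ and $k\ge\lambda^6$. Put $T=k\lambda^4$ and $\mathcal E=\sqrt k/\lambda^3$, and draw $T$ independent mixed queries. With probability at least $1-e^{-k}$ the following holds. Given answers within $\mathcal E$ to any $T/\sqrt\lambda$ or more of them, a polynomial-time algorithm finds all the local sums in all but $k/\sqrt\lambda$ districts.*

*Proof.* The algorithm uses linear programming to find $y'\in\mathbb R^{kM}$ such that $\langle r,y'\rangle$ is within $\mathcal E$ of each given answer. It then rounds $y'$. The program is feasible, since $y$ is a solution.

Call $e\in\mathbb R^{kM}$ *far* if at least $k/\sqrt\lambda$ districts contain a coordinate of $e$ of absolute value at least $\frac12$. Fix a far $e$, and one such coordinate in each of these districts. Let $J$ count the districts in which $t_j$ hits the fixed coordinate. Then $J$ is binomial with mean at least $2J_0$, where $J_0=k/\lambda^3$. By Chebyshev's inequality, $\Pr[J<J_0]\le2/J_0$.

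Condition on all the $t_j$, and on the bits $\xi_j$ outside these $J$ districts. Since $\mathcal E\ge1$, at most $9\mathcal E$ half-open intervals of length $\frac12$ cover $[-2\mathcal E,2\mathcal E]$. Theorem 2 gives
$$\Pr_r\big[|\langle r,e\rangle|\le2\mathcal E\big]\le\frac2{J_0}+\frac{9\mathcal E}{\sqrt{J_0}}\le11\lambda^{-3/2}.$$

Apply Theorem 3 with $D=k\lambda^2$ and $\varepsilon=1/(2\sqrt\lambda)$. Its failure probability is $8(e\lambda^2)^{2D+2}e^{-D\lambda/128}\le e^{-k}$. Outside this event, every far $e$ satisfies $|\langle r,e\rangle|\le2\mathcal E$ on fewer than $T/\sqrt\lambda$ queries. But $y'-y$ satisfies this inequality on every answered query, so it is not far. □

### 3.2 Retrieving Marked Entries

Let $U$ be a set of at most $\lambda^2$ entries, of which $\ell$ are marked. A matrix $B\in\mathbb Z_p^{(\lambda+\ell)\times U}$ defines $(\lambda+\ell)\log p$ *cross queries*. There is one for each row and each binary digit, consisting of the columns in which that digit is 1. Their exact answers determine $Bd_U \bmod p$. If $B$ is uniform, the cross queries are independent uniform subsets of $U$.

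The next lemma is Regev's encryption [21], in the multi-bit form of [20].

**Lemma 6.** *One can efficiently sample a* **planted** *matrix $B$, together with a secret, so that:*

*(a) The marked entries are efficiently computable from the secret and $Bd_U\bmod p$.*

*(b) Assume subexponential LWE and $\lambda^\zeta\ge\log^2n$. For disjoint sets $U_1,\dots,U_k\subseteq[n]$, circuits of size $\mathrm{poly}(n)$ distinguish independent planted matrices from uniform ones with advantage $\mathsf{neg}(n)$.*

*Proof.* Put the marked columns first. Choose uniform $R\in\mathbb Z_p^{\lambda\times U}$ and $S\in\mathbb Z_p^{\ell\times\lambda}$, and a matrix $\Delta$ with independent entries from $\chi_\lambda$. The secret is $S$, and
$$B=\begin{pmatrix}R\\ SR+\Delta+\frac p2\,[\,I_\ell\mid0\,]\end{pmatrix}.$$
If $Bd_U=(w_1,w_2)$, then $w_2-Sw_1$ equals $\frac p2$ times the marked entries, plus $\Delta d_U$. Each coordinate of $\Delta d_U$ has absolute value at most $\lambda^3<p/4$, which proves (a).

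For (b), replace the lower rows by uniform rows one at a time. There are at most $n$ such rows in all, and each replacement costs advantage at most $2^{-\log^2n}$. □

### 3.3 Reconstructing Almost the Whole Database

Let $A=(A_1,\dots,A_m)$ be independent uniform subsets of $[b]$. For $z\in\{0,1\}^b$, let $v$ be its *distance vector*, given by $v_t=\mathbf{dist}(A_t,z)$. Once the weight $|z|$ is known, knowing $v$ is the same as knowing the sums of $z$ over the sets $A_t$. The following lemma is proved in Appendix A.

**Lemma 7 (Block Lemma).** *Let $h$ be a large integer, and put $b=h^{10}$, $\theta=h^7$ and $\kappa=6\theta$. There is an $m\le\lceil3b/\log b\rceil$, computable in time $2^{O(b^2)}$, with the following properties.*

*(a) For every $z$, with probability at least $1-b^{-1/3}$ over $A$, no other string has the same distance vector and the same first $\kappa$ bits.*

*(b) Let $z$ be uniform and independent of $A$, and let $W$ be any random variable with $I(z;W\mid A)\le L$. Then*
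$$\frac1b\sum_{i=1}^b\mathbf E\Big[\mathbf E[2z_i-1\mid A,v,W]^2\Big]\le\frac{8m}b+b^{-1/3}+\frac{3(L+1)}\theta .$$

*Proof of Theorem 4.* Let $h$ be the least power of two for which
$$b=h^{10}\ge\max\{\sqrt{\log n},\,2^{30/\beta}\},$$
and put $\lambda=b^\gamma$. Then $b\le\Gamma^{40}$. It follows that $\lambda^5\le\Gamma^C$ and $\lambda\le n^{1/20}$. Also $\lambda^\zeta\ge b^4\ge\log^2n$. Take $m,\theta,\kappa$ from Lemma 7.

**The workload.** A district consists of $\lambda$ *blocks* of $b$ entries each, together with $h\lambda\kappa$ *filler* entries. Its size $N$ is at most $2\lambda b\le\lambda^2$, and the filler is at most a $6/h^2$ fraction of it. We form $k=\lfloor n/N\rfloor$ districts and never query the remaining entries.

The first $\kappa$ entries of a block are its *key*. In each district, let $U$ consist of the keys and the filler, with the $\ell=\lambda\kappa$ key entries marked. The local queries are:

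1. for each block, the whole block and $m$ independent uniform subsets of it;
2. the cross queries of a uniform matrix $B$ on $U$.

There are at most $\lambda^2$ of these. All choices are independent across districts. The workload $\mathcal W$ draws the local queries once, and then asks $T=k\lambda^4\le n\Gamma^C$ mixed queries. Lemma 5 applies, and it tolerates perturbation
$$\sqrt k/\lambda^3\ge\sqrt n/\lambda^5\ge\sqrt n/\Gamma^C .$$

**The workload is harmless.** Fix a block, with content $z$ and subsets $A$. Let $W$ consist of the weight $|z|$, the matrix $B$, the answers to the cross queries, and the contents and subsets of the other blocks in the district. Then $(A,v,W)$ determines all the local queries and local sums of the district.

Let $Y$ be the vector of answers to the cross queries after subtracting the contribution of the other blocks. Then
$$I(z;W\mid A)\le\log(b+1)+I(\text{key of }z;\,Y\mid B).$$
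The entries contributing to $Y$ split into $h\lambda+1$ groups of size $\kappa$, one of which is the key. Given $B$, the groups are independent, so their mutual informations with $Y$ sum to at most
$$H(Y)\le(\lambda+\ell)\log p\cdot\log(N+1)=O(\lambda\kappa\log^2b).$$
The columns of $B$ are independent and identically distributed, so these conditional mutual informations are all equal. Hence $I(z;W\mid A)=O(\theta\log^2b/h)$.

Let $V^*$ consist of all the local queries, all the local sums, and the choices made in mixing. By Lemma 7(b) and Jensen's inequality, the expected average of $\mu_i(V^*)^2$ over a block is at most $(24+o(1))/\log b$. Counting the filler as fully exposed, the expected average over a district is at most $25/\log b$.

These district averages are independent and lie in $[0,1]$. Hoeffding's inequality gives
$$\Pr[\mathrm{ex}(V^*)>26/\log b]\le e^{-2k/\log^2b}=\mathsf{neg}(n).$$
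The exact view of $\mathcal W$ is a function of $V^*$, and $27/\log b\le\beta$. By Lemma 1, $\mathcal W$ is $\beta$-harmless.

**The adversary.** The algorithm $\mathcal M$ has three phases.

> **[Query Phase]** Draw the queries as in $\mathcal W$, but with a planted matrix $B$ in every district. Submit them to $\mathcal A$.
>
> **[Weeding Phase]** Run the algorithm of Lemma 5 on the answered queries, obtaining candidate local sums.
>
> **[Unlocking Phase]** In each district, compute the keys by Lemma 6(a). In each block, search for a string with the computed key and distance vector. Output these strings, and zeros elsewhere.

Its running time is $\mathrm{poly}(n)\cdot2^{O(b^2)}$, which is always $2^{o(n)}$. If $\beta\ge60/\log\log n$, then $b=O(\sqrt{\log n})$ and the time is polynomial.

Fix $d$. Consider a circuit that has $d$ and $m$ built in and receives the matrices $B$. It draws the remaining randomness, runs $\mathcal A$, and tests whether $\mathcal A$ partially served the queries within $\sqrt n/\Gamma^C$. This circuit has polynomial size. By Lemma 6(b), the probability of partial service is therefore the same for $\mathcal M$ as for $\mathcal W$, up to $\mathsf{neg}(n)$.

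Two further events hold except with negligible probability. One is the conclusion of Lemma 5. The other, by Hoeffding's inequality, is that uniqueness in Lemma 7(a) fails for at most a $2b^{-1/3}$ fraction of the blocks.

Suppose that both events hold and that $\mathcal A$ partially serves the queries. At least $T/\sqrt\lambda$ queries are answered, so the local sums are correct in all but $k/\sqrt\lambda$ districts. Where they are correct, all the keys are correct, and so is every block for which uniqueness holds. Adding the filler and the unqueried entries,
$$\mathbf{dist}(c,d)\le\frac n{\sqrt\lambda}+\frac{2n}{b^{1/3}}+\frac{6n}{h^2}+N=O(n/b^{1/5})=O(n/\log^{0.1}n).\qquad\square$$

### 3.4 A Closer Look at Single Entries

Exposure is an average over the entries. A database may wish to protect every entry, and to serve only workloads that are harmless for every entry. In that case, polynomially small exposure saves at most a polynomial factor in the perturbation.

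**Theorem 8.** *Assume subexponential LWE. Let $\lambda\ge\log^Cn$ be a power of four, let $\lambda^6\le k\le n/\lambda^2$, and fix any $k$ target entries. There are a workload and a polynomial-time non-adaptive adversary, each with $T=k\lambda^4$ queries, such that:*

*(a) The exact view $V$ of the workload satisfies $\max_i\mu_i(V)^2\le3\lambda^{-1/4}$, except with negligible probability.*

*(b) Let $\mathcal A$ be efficient and let $d$ be arbitrary. If $\mathcal A$ partially serves the workload within $\sqrt T/\lambda^5$ with probability $\pi$, then the adversary recovers all but $k/\sqrt\lambda$ of the targets with probability at least $\pi-\mathsf{neg}(n)$.*

Take $\lambda=\mathrm{polylog}(n)$. Then, under the assumption and for $\mathrm{polylog}(n)\le T\le n$, efficient auditing improves the $\tilde O(\sqrt T)$ bound of [6] for $T$ queries by at most a polylogarithmic factor. The proof uses the following lemma, proved in Appendix B.

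**Lemma 9.** *Let $\lambda$ be a large power of four, and let $U$ be a set of $\lambda^2$ entries. Let $V$ consist of the sum over $U$, and of $(\lambda+1)\log p$ independent uniform subsets of $U$ with their sums. For each $i\in U$,*
$$\Pr\big[\mu_i(V)^2>2\lambda^{-1/4}\big]\le e^{-\Omega(\lambda^{1/4})}.$$

*Proof of Theorem 8.* Form $k$ districts of size $\lambda^2$, each with one target as its only marked entry. The local queries are the whole district and the cross queries of a uniform matrix. The workload asks $T$ mixed queries. Part (a) follows from Lemma 9, Lemma 1 and a union bound over $i$.

The adversary uses planted matrices instead. As above, Lemma 6(b) shows that this changes the probability of partial service negligibly. Since $\sqrt T/\lambda^5=\sqrt k/\lambda^3$, Lemmas 5 and 6(a) give part (b). □

## 4 Feasibility Results – Two Self Auditors

Both algorithms in this section work online. Their refusals depend only on information that the user already has, so they are self auditors in the sense of [6]. Throughout, $d$ is uniform.

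### 4.1 An Efficient Auditor – Tightness of Theorem 4

**Theorem 10.** *Fix $\eta\in(0,\frac14)$ and let $1/n\le\beta\le1$. There is an efficient database algorithm with the following properties.*

*(a) Every adversary, adaptive and with unlimited time and queries, guesses $(\frac12+\sqrt\eta)n$ or more entries correctly with probability $e^{-\Omega(n)}$.*

*(b) Every $\beta$-harmless workload is served within $\sqrt{2n/\eta}\cdot e^{-\eta/(8\beta)}\log n$, except with negligible probability.*

When $\beta$ is below a small multiple of $1/\log n$, the perturbation is less than $\frac12$ and rounding gives exact answers. The lower limit on $\beta$ in Theorem 4 is therefore necessary, up to a constant factor.

The algorithm consults the data only when its earlier measurements do not predict the answer well. This idea appears in [13], and the determinant potential is familiar from linear bandits [1].

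*Proof.* Let $\sigma=\sqrt{2n/\eta}\cdot e^{-\eta/(8\beta)}$. The algorithm keeps a matrix $P$, initially $\eta I$, and a vector $w$, initially $0$. On a query $q$:

1. If $q^\top P^{-1}q\le\sigma^2$, go to step 4.
2. Let $P'=P+qq^\top/\sigma^2$. If $\det(P'/\eta)>e^{\eta n}$, refuse and leave the state unchanged.
3. Otherwise *measure* $y=\langle q,x\rangle+\sigma g$, where $g$ is a fresh standard Gaussian. Set $P\leftarrow P'$ and $w\leftarrow w+yq/\sigma^2$.
4. Return $(|q|+q^\top P^{-1}w)/2$.

We describe the algorithm with real numbers; polynomially many bits of precision suffice. Each measurement multiplies $\det P$ by $1+q^\top P^{-1}q/\sigma^2>2$. So there are at most $\eta n/\ln2$ measurements.

**Privacy.** Fix the adversary's coins. The interaction is then determined by the sequence $\mathbf y$ of measurements, which we pad to a fixed length by measuring the zero vector. Its density $f(\mathbf y\mid x)$ is defined for every real vector $x$. Let $\phi$ be the density of $N(0,I/\eta)$, and put $f_0(\mathbf y)=\int f(\mathbf y\mid u)\phi(u)\,du$.

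For fixed $\mathbf y$, the measured queries are fixed. The function $u\mapsto f(\mathbf y\mid u)\phi(u)/f_0(\mathbf y)$ is then a Gaussian density whose inverse covariance is the final matrix $P$. It is thus at most $\sqrt{\det P/(2\pi)^n}$. For $x\in\{\pm1\}^n$ this gives
$$\frac{f(\mathbf y\mid x)}{f_0(\mathbf y)}\le\sqrt{\det(P/\eta)}\;e^{\eta n/2}\le e^{\eta n}.$$
If $\mathbf y$ were drawn from $f_0$, independently of $x$, Hoeffding's inequality would bound the adversary's success probability by $e^{-2\eta n}$. Its true success probability is therefore at most $e^{-\eta n}$.

**Harmless workloads have low rank.** Fix a query sequence of rank $r$, and let $\Pi$ be the orthogonal projection onto its span. The exact view determines $\Pi x$. Hence $\Pi\mu=\Pi x$, where $\mu=(\mu_i(V))_i$, and
$$n\cdot\mathbf E_d[\mathrm{ex}(V)]\ge\mathbf E\|\Pi x\|^2=r .$$
Except with negligible probability, a sequence drawn from a $\beta$-harmless workload has $\Pr_d[\mathrm{ex}(V)>\beta]\le1/n$. For such a sequence, $r\le\beta n+1\le2\beta n$.

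**Such a sequence is never refused.** In step 2, write $P'/\eta=I+G$. The matrix $G$ is positive semidefinite and has rank at most $2\beta n$. It is built from at most $2\eta n$ queries, so its trace is at most $2n^2/\sigma^2$. Put $s=\eta/(2\beta)$. By concavity of the logarithm, and since $1+se^{s/2}\le e^s$,
$$\ln\det(I+G)\le2\beta n\ln\Big(1+\frac n{\beta\sigma^2}\Big)=2\beta n\ln(1+se^{s/2})\le\eta n .$$

**Accuracy.** For a fixed query sequence, the matrices $P$ and the measured queries $q_t$ are deterministic. In step 4 we always have $q^\top P^{-1}q\le\sigma^2$, either by step 1 or because $P\succeq qq^\top/\sigma^2$. Twice the error is
$$q^\top(P^{-1}w-x)=-\eta\,q^\top P^{-1}x+\sum_t(q^\top P^{-1}q_t)\,g_t/\sigma .$$
This is a linear combination of independent signs and standard Gaussians. The squares of its coefficients sum to
$$\eta^2q^\top P^{-2}q+q^\top P^{-1}(P-\eta I)P^{-1}q\le q^\top P^{-1}q\le\sigma^2 .$$
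So the error exceeds $\sigma\log n$ with probability at most $2e^{-2\log^2n}$. A union bound over the queries proves (b). □

### 4.2 An Unbounded Auditor

With unlimited time, a version of the self auditor proposed in [6] needs no perturbation.

**Theorem 11.** *Let $\beta\ge1/n$. There is a database algorithm, not claimed to be efficient, that serves every $\beta$-harmless workload exactly, except with negligible probability. Against any adversary, the exposure of the transcript stays at most $2\beta$, except with probability $1/n$.*

*Proof.* Given the transcript and a new query, compute the conditional probability that the exposure would exceed $2\beta$ after an exact answer. Refuse if this probability is above $n^{-2}$, and otherwise answer exactly.

Refusals do not change the posterior of $d$. Neither do answers to queries in the span of those already answered. At most $n$ other queries are answered, and each takes the exposure above $2\beta$ with conditional probability at most $n^{-2}$. This proves the second claim.

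For the first claim, let $V_t$ consist of the first $t$ queries of the workload and their exact answers. Lemma 1, with $\tau=\beta$, gives $\Pr[\mathrm{ex}(V_t)>2\beta]=\mathsf{neg}(n)$, uniformly in $t$. By Markov's inequality, the first refusal occurs at step $t$ with probability at most $n^2\cdot\mathsf{neg}(n)$. Sum over $t$. □

## A The Block Lemma

*Proof of Lemma 7.* Call a string a *candidate* if it has the same distance vector as $z$, and let $Z$ be the number of candidates. Adding a fixed string modulo 2 to $z$ and to every $A_t$ preserves distances. So the distribution of the candidate set, translated by $z$, does not depend on $z$. We take $z$ fixed or uniform, as convenient.

**Step 1: nearby candidates.** This is the first moment argument of [11]. A string at distance $f\ge1$ from $z$ is a candidate exactly when each $A_t\oplus z$ contains half of the $f$ differing positions. This is impossible for odd $f$. For even $f$ it has probability at most $f^{-m/2}$. So the expected number of candidates at distance $f\ge2$ is at most $\binom bff^{-m/2}$.

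Suppose $m\ge1.9b/\log b$.

- For $2\le f\le b/\log^3b$, the bound is at most $2^{b/\log^2b-m/2}$.
- For larger $f$, it is at most $\binom bf2^{-(1-o(1))m(\log b)/2}$.

Since $\binom bf\le2^{0.82b}$ for $f\le b/4$, we obtain
$$\Pr[\text{some candidate other than }z\text{ is within distance }b/4\text{ of }z]\le2^{-\Omega(b/\log b)}.\tag{1}$$
For $m=\lceil3b/\log b\rceil$, the same estimates with $\binom bf\le2^b$ give $\mathbf E[Z]\le2$.

**Step 2: the choice of $m$.** Let $m$ be the least integer for which $\mathbf E[\log Z]\le\theta$. By Step 1, $m\le\lceil3b/\log b\rceil$. Enumerating all choices of $A$ finds $m$ in time $2^{O(b^2)}$. Each $v_t$ is binomial, so
$$\theta\ge\mathbf E[\log Z]=H(z\mid A,v)\ge b-m\big(\tfrac12\log b+O(1)\big).$$
Hence $m\ge1.9b/\log b$, and (1) applies.

**Step 3: concentration.** Let $Z_t\ge Z$ be the number of candidates when $A_t$ is omitted. For uniform $z$, the ratio $Z/Z_t$ is the conditional probability of the observed $v_t$, given $A$ and the other distances. There are at most $b+1$ possible values of $v_t$, so $\mathbf E[Z_t/Z]\le b+1$. Jensen's and Markov's inequalities give
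$$\mathbf E[\log(Z_t/Z)]\le\log(b+1),\qquad \mathbf E[\log^2(Z_t/Z)]=O(\log^2b).$$
The first bound and the minimality of $m$ give $\mathbf E[\log Z]\ge\theta-\log(b+1)$. The second bound and the Efron–Stein inequality, applied with $z$ fixed, give $\mathbf{Var}[\log Z]=O(b\log b)$.

Let $\mathcal G$ be the event that $\theta/2\le\log Z\le2\theta$ and that no other candidate is within distance $b/4$ of $z$. By (1) and Chebyshev's inequality,
$$\Pr[\neg\mathcal G]=O(b^{-0.4}\log b).$$

**Step 4: proof of (a).** Take $z=0$, and apply one uniformly random permutation of $[b]$ to all the sets $A_t$. This preserves the distribution of $A$ and the event $\mathcal G$. On $\mathcal G$, every other candidate has more than $b/4$ ones. After the permutation, it vanishes on the first $\kappa$ positions with probability at most $(3/4)^\kappa$. So uniqueness fails with probability at most
$$\Pr[\neg\mathcal G]+2^{2\theta}(3/4)^{6\theta}\le b^{-1/3}.$$

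**Step 5: moderately correlated candidates.** Two strings at distance $f$ have *overlap* $\rho=1-2f/b$. Let $Z'$ count the candidates whose overlap with $z$ lies in $[8m/b,\frac12]$.

**Claim 12.** $\mathbf E[Z'/Z]\le\sqrt{2b}\,e^{-8m^2/b}$.

*Proof.* Give a distance vector the weight $w(v)=\prod_t\binom b{v_t}2^{1-b}$. For fixed $A$, the parity of $|z|$ determines the parity of every $v_t$. So the weights of the attainable vectors sum to at most 2. For uniform $z$, a vector with $Z$ candidates occurs with probability $Z/2^b$. Therefore
$$\mathbf E\big[2^bw(v)/Z\big]\le2 .\tag{2}$$

Next, fix a set $\Phi$ of $f$ positions. Let $\pi_j$ be the probability that a uniform $j$-element subset of $[b]$ contains exactly $f/2$ elements of $\Phi$. By independence of the sets $A_t$,
$$\mathbf E\Big[\frac{Z'}{2^bw(v)}\Big]=\sum_f\binom bf2^{-b}\Big(\frac12\sum_{j=0}^b\pi_j\Big)^m,$$
where $f$ ranges over the distances counted by $Z'$.

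To evaluate the inner sum, order $[b]$ at random. The elements of $\Phi$ cut the $b+1$ prefixes of the order into $f+1$ runs of equal expected length. Thus $\sum_j\pi_j$ equals $(b+1)/(f+1)$ for even $f$, and it is 0 for odd $f$. For $0\le\rho\le\frac12$ we get
$$\frac12\sum_j\pi_j\le\frac b{2f}=\frac1{1-\rho}\le e^{2\rho}.$$
Also $\binom bf2^{-b}\le e^{-\rho^2b/2}$. For $\rho\ge8m/b$, each term of the outer sum is therefore at most $e^{-\rho^2b/4}\le e^{-16m^2/b}$. Hence
$$\mathbf E\big[Z'/(2^bw(v))\big]\le b\,e^{-16m^2/b}.\tag{3}$$
Finally $Z'/Z\le\sqrt{Z'/Z}$, and the Cauchy–Schwarz inequality with (2) and (3) proves the claim. □

**Step 6: proof of (b).** Draw $z'$ from the posterior of $z$ given $(A,v,W)$, conditionally independently of $z$. The left side of (b) is the expected overlap of $z$ and $z'$. Let $\mathcal B$ be the event that $\mathcal G$ holds and this overlap is at least $8m/b$. The expected overlap is at most
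$$8m/b+\Pr[\neg\mathcal G]+\Pr[\mathcal B].$$

Compare this experiment with a second one, in which $z'$ is a uniform candidate, drawn without regard to $W$. Write $\Pr_0$ for its probabilities. The relative entropy of the first experiment with respect to the second is $I(z;W\mid A,v)$. This is at most $I(z;W\mid A)\le L$, because $v$ is a function of $A$ and $z$.

On $\mathcal B$, either $z'=z$ or $z'$ is counted by $Z'$. Since $m^2/b=\Omega(b/\log^2b)$, Claim 12 gives
$$\Pr\nolimits_0[\mathcal B]\le2^{-\theta/2}+\sqrt{2b}\,e^{-8m^2/b}\le2^{-\theta/3}.$$
The data processing inequality, applied to the indicator of $\mathcal B$, gives
$$L\ge\Pr[\mathcal B]\log(1/\Pr\nolimits_0[\mathcal B])-1 .$$
Thus $\Pr[\mathcal B]\le3(L+1)/\theta$, and (b) follows. □

## B Few Random Sums Hide Every Entry

*Proof of Lemma 9.* We extract fair coins from the other entries, using the Bernoulli part decomposition [17].

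Let $m'=(\lambda+1)\log p$. Give entry $j$ the column $a_j\in\{1\}\times\{\pm1\}^{m'}$, whose signs record which subsets contain $j$. The view $V$ is equivalent to the columns together with $\sum_jd_ja_j$. Fix $i$ and its column $a=a_i$. From the other entries, form $\sqrt\lambda/2$ disjoint groups of size $s=\lambda^{3/2}$.

For one group, let $\nu$ be the joint law of its columns $B$ and its contribution $y$ to the sum. Let $\delta$ be the statistical distance between the laws of $(B,y)$ and $(B,y+a)$. Changing the signs of rows shows that $\delta$ does not depend on $a$.

Consider the $s+1$ entries consisting of the group and $i$, with all their columns random. The entries are independent and symmetric. So, given the columns, the mutual information between $d_i$ and their total contribution is at most
$$\frac{(m'+1)\log(2s+3)}{s+1}=o(1).$$
Pinsker's inequality gives $\delta\le\frac12$.

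Put $\omega(B,y)=\min\{\nu(B,y),\nu(B,y+a)\}$. Its total mass is $1-\delta$, and
$$\nu(B,y)\ge\tfrac12\omega(B,y)+\tfrac12\omega(B,y-a).$$
We may therefore sample from $\nu$ as follows. With probability $1-\delta$, call the group *loose*, draw $(B,y)$ from $\omega/(1-\delta)$, and add $\xi a$ to $y$ for a fresh fair bit $\xi$. Otherwise, draw from the remaining mass. Sampling every group in this way preserves the joint law of $d_i$ and $V$.

Let $J$ be the number of loose groups, and let $\Sigma$ be the sum of $d_i$ and their $J$ fair bits. Let $V^*$ consist of $\Sigma$ and of everything sampled apart from these $J+1$ bits. Then $V$ is a function of $V^*$. By symmetry among the $J+1$ bits,
$$\mu_i(V^*)=\frac{2\Sigma}{J+1}-1 .$$
By Hoeffding's inequality, except with probability $e^{-\Omega(\lambda^{1/4})}$, we have $J\ge\sqrt\lambda/8$ and $|\mu_i(V^*)|\le\lambda^{-1/8}$. Lemma 1, with $\beta=\tau=\lambda^{-1/4}$, completes the proof. □
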